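# A TRUST REGION ALGORITHM WITH CONVERGENT ITERATES, AND THE EVALUATION COST OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies what it costs to make the whole sequence of iterates of an optimization method converge, without convexity of the objective or a Kurdyka–Łojasiewicz inequality. We minimize a locally Lipschitzian function with a bounded level set over a closed convex set in $R^n$, $n\ge2$, using local models with a known error bound $L\|s\|^p$, $p\ge1$. We give a trust region algorithm whose iterates converge to a single Dini stationary point. If $p>1$ and criticality is measured by an iteration function with a Hölder error bound, it reaches criticality $\varepsilon$ in $O(\varepsilon^{-(n-1)/p})$ evaluations, for fixed $n$. We prove that this order is optimal among all deterministic or randomized methods that use local information and always have convergent iterates, even for unconstrained functions of smoothness $p$. In particular, for $n\ge6$, no such method attains the usual bound $O(\varepsilon^{-2})$ on functions with Lipschitz gradient.

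Key words: Trust region method, Nonsmooth function, Constrained optimization, Convergence of iterates, Evaluation complexity.

## 1. Introduction

Trust region methods for nonsmooth problems were studied by Y. Yuan [1] for composite functions, by L. Qi and J. Sun [2] for locally Lipschitzian functions, and by J.M. Martínez and A.C. Moretti [3] under linear constraints. Y. Yang and D. Li [4] treated the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in\Omega,\end{array}\tag{1}$$

with an arbitrary closed convex set $\Omega\subseteq R^n$ and a locally Lipschitzian $f$. Their two theorems assert that every accumulation point, or at least one, is critical. This is still the usual meaning of global convergence (see, e.g., [5]).

One would like the iterates themselves to converge. This is known for many methods when $f$ is analytic [6] or satisfies a Kurdyka–Łojasiewicz inequality [7], and for some methods when $f$ is convex [8]. It fails for gradient trajectories of smooth functions [6], and for several classical methods even on smooth convex functions [9]. Each of these counterexamples concerns a particular method. They leave open whether a better method, or a rule for selecting among the points it has computed, could be both efficient and always convergent.

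We answer this question by finding the exact order of the cost. Suppose that $n\ge2$, that the level set is bounded, and that local models with a known error bound $L\|s\|^p$ are available.

* For $p\ge1$, we give a trust region algorithm whose iterates converge to one Dini stationary point, in the sense of [4]. The case $p=1$ covers every locally Lipschitzian function and uses function values only (Theorem 1).
* For $p>1$, under a Hölder condition on the iteration function, the algorithm reduces the criticality measure of [4] to $\varepsilon$ in
$$O\big(\varepsilon^{-(n-1)/p}\big)\tag{2}$$
evaluations. A monotone variant loses a logarithmic factor (Theorems 1 and 2).
* For $p>1$, no method that uses local information and converges on all functions of smoothness $p$ improves the order (2). This holds for randomized methods, and without constraints (Theorem 3).

The standard bounds are $O(\varepsilon^{-2})$ for Lipschitz gradients and $O(\varepsilon^{-3/2})$ for Lipschitz Hessians [10]. It follows that, for $n\ge6$, every method with either bound has nonconvergent iterates on some function of the corresponding class. The order (2) is that of *global* minimization in $n-1$ variables [11].

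The closest earlier work concerns stationary points of smooth functions in fixed dimension, with a tolerance prescribed in advance: see S.A. Vavasis [12], S. Bubeck and D. Mikulincer [13], and A. Hollender and M. Zampetakis [14]. The trapping methods of [13, 14] lead to the exponent $(n-1)/2$, and our inner procedure is an adaptation of them. Their outputs for different tolerances need not be close. For a single tolerance that exponent is also far from optimal in high dimension, where the optimal exponent is 2 [15]. Our contribution is that it can be kept while the iterates are made to converge, and that it then becomes optimal in every dimension $n\ge2$.

Several other ideas are borrowed. Bisection by searching a separating wall goes back to [16], and sums of penalties are used as in [17]. Dense sampling is used to obtain local minimality in [18]. Following the first surviving branch of a tree is the classical proof of König's lemma, and hiding a perturbation from an algorithm is the basic device of [11].

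Our bounds count evaluations only, and their constants depend on $n$. The algorithm is not proposed for large problems.

Section 2 gives the assumptions and the algorithm. Section 3 proves convergence and the bound (2). Section 4 proves the lower bound.

## 2. Algorithm and Basic Assumptions

We take $n\ge2$, and write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the 2-norm. A *box* is a product of compact intervals, possibly degenerate. Boundaries and interiors are taken in $R^n$.

Let $x_0\in\Omega$ be the initial point. We suppose that a bound on its level set is known. After a translation and a scaling,

$$\{x\in\Omega: f(x)\le f(x_0)\}\subset(0,1)^n.\tag{3}$$

Put $\Omega_0=\Omega\cap[0,1]^n$. The algorithm is given constants $L>0$ and $p\ge1$ with the following properties.

**A1.** $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y\in\Omega_0$.

**A2.** For each $x\in\Omega_0$ there is a lower semicontinuous model $\Phi(x,\cdot)$ such that
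$$|f(x+s)-f(x)-\Phi(x,s)|\le L\|s\|^p\quad\text{whenever }x+s\in\Omega_0 .$$

An *evaluation* at $x$ returns $f(x)$ and $\Phi(x,\cdot)$. To measure criticality we use an iteration function $\varphi$, which the algorithm does not need to know.

**A3.** For $x,x+s\in\Omega$ and $t\in[0,1]$, we have $\varphi(x,0)=0$ and $\varphi(x,ts)\le t\varphi(x,s)$. Moreover, for some $\alpha\in(0,1]$,
$$f(x+s)-f(x)\le\varphi(x,s)+L\|s\|^{1+\alpha}\quad\text{whenever }x,x+s\in\Omega_0 .$$

**Definition 1.** *The criticality measure is*
$$\chi(x)=-\inf\{\varphi(x,s):x+s\in\Omega,\ \|s\|\le1\}.$$
*A point $x\in\Omega$ is critical if $\chi(x)=0$. It is Dini stationary if*
$$\limsup_{t\downarrow0}\frac{f(x+ts)-f(x)}{t}\ge0\quad\text{whenever }x+s\in\Omega .$$

In the notation of [4], with the maximum norm, $\chi(x)=-m(x,1,0)$. Here are three examples, each with a suitable $L$.

1. Every locally Lipschitzian $f$ satisfies A1 and A2 with $\Phi=0$ and $p=1$.
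2. Let $f=h(g(\cdot))$, where $h$ is finite and convex and $g'$ is Lipschitz. Then A1–A3 hold with $\Phi(x,s)=\varphi(x,s)=h(g(x)+g'(x)s)-f(x)$, $p=2$ and $\alpha=1$.
3. Let $p>1$ and $q=\lceil p\rceil-1$, and let the derivatives of $f$ of order $q$ be Hölder continuous with exponent $p-q$. We then say that $f$ has *smoothness $p$*. A1–A3 hold with the Taylor model of degree $q$, $\varphi(x,s)=\nabla f(x)^Ts$ and $\alpha=\min\{1,p-1\}$.

**Definition 2.** *A point $x\in\Omega$ is enclosed if there are boxes $R$ of arbitrarily small diameter such that $x\in\operatorname{int}R$ and $f\ge f(x)$ on $\partial R\cap\Omega$.*

Every local minimizer is enclosed. The next lemma is a partial converse.

**Lemma 1.** *An enclosed point $x\in(0,1)^n$ is Dini stationary. Under A3 it is critical. If $f$ and $\Omega$ are semialgebraic, it is a local minimizer of (1).*

*Proof.* Let $s\ne0$ and $x+s\in\Omega$. The segment from $x$ to $x+s$ crosses the boundary of every sufficiently small box in Definition 2. Hence $f(x+t_is)\ge f(x)$ for some sequence $t_i\downarrow0$, and $x$ is Dini stationary. Under A3,
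$$t_i\varphi(x,s)\ge\varphi(x,t_is)\ge-L\|t_is\|^{1+\alpha}$$
for large $i$, so $\varphi(x,s)\ge0$.

The curve selection lemma [19, Theorem 2.5.5] says that a point in the closure of a semialgebraic set is the initial point of a continuous path that otherwise lies in the set. If $x$ is not a local minimizer, apply this to $\{y\in\Omega:f(y)<f(x)\}$. The path crosses the boundaries of the small boxes, which is a contradiction. ∎

The basic operation is one trust region step. Let $Q\subseteq[0,1]^n$ be a box that meets $\Omega$, and let $\Psi=f+\pi$, where $\pi$ is a known continuous function. To *probe $Q$ for $\Psi$*, choose $y\in Q\cap\Omega$, solve

$$\begin{array}{ll}\text{minimize} & \Phi(y,s)+\pi(y+s)\\ \text{subject to} & y+s\in Q\cap\Omega,\end{array}$$

and evaluate $f$ at the resulting *probe point* $y_Q=y+s$. Boxes that miss $\Omega$ are ignored. A probe takes two evaluations. Applying A2 twice gives

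$$\Psi(y_Q)\le\min_{Q\cap\Omega}\Psi+2L(\operatorname{diam}Q)^p.\tag{4}$$

We say that a box $R$ *traps* $v\in R\cap\Omega$ for $\Psi$ if $\Psi>\Psi(v)$ on $\partial R\cap\Omega$. In that case $v\in\operatorname{int}R$.

**Procedure** $\mathrm{Refine}(P,z,v,\varepsilon,J)$.

The input is a box $P\subseteq[0,1]^n$ that traps $v$ for $\Psi_0=f+\varepsilon\|\cdot-z\|$. Set $R_0=P$ and $v_0=v$. For $j=1,\dots,J$, put
$$\Delta_j=2^{-j},\qquad \delta_j=\Big(\frac{\varepsilon\Delta_j}{4Lj^2}\Big)^{1/p},$$
and do the following.

(a) Take all sections of $R_{j-1}$ by hyperplanes on which one coordinate is an integer multiple of $\Delta_j$. Divide each section evenly into the fewest boxes of diameter at most $\delta_j$, and probe these for $\Psi_{j-1}$.

(b) Let $v_j$ minimize $\Psi_{j-1}$ among $v_{j-1}$ and these probe points. Set $\Psi_j=\Psi_{j-1}+\varepsilon j^{-2}\|\cdot-v_j\|$.

(c) Choose a closed cube of the grid $\Delta_jZ^n$ that contains $v_j$, and let $C_j$ be the concentric cube of side $3\Delta_j$. Set $R_j=R_{j-1}\cap C_j$.

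The output is $x=v_J$.

**Lemma 2.** *Under A1 and A2, the output lies in $P\cap\Omega$ and satisfies*
$$f(x)+\varepsilon\|x-z\|\le f(v)+\varepsilon\|v-z\|.\tag{5}$$
*If A3 also holds, then*
$$\chi(x)\le3\varepsilon+6L\,2^{-\alpha J}.\tag{6}$$
*If $p>1$, at most $C\big(J+(L/\varepsilon)^{(n-1)/p}\big)$ evaluations are used, where $C$ depends only on $n$ and $p$.*

*Proof.* By (b),
$$\Psi_j(v_j)=\Psi_{j-1}(v_j)\le\Psi_{j-1}(v_{j-1}).$$
Since $\Psi_0\le\Psi_J$, this gives (5).

We show by induction that $R_j$ traps $v_j$ for $\Psi_j$. Let $y\in\partial R_j\cap\Omega$. If $y\in\partial R_{j-1}$, then
$$\Psi_j(y)\ge\Psi_{j-1}(y)>\Psi_{j-1}(v_{j-1})\ge\Psi_j(v_j).$$
Otherwise $y\in\partial C_j\cap R_{j-1}$. Then $y$ lies in a section probed in (a), and $\|y-v_j\|\ge\Delta_j$. By (4),
$$\Psi_j(y)\ge\Psi_{j-1}(v_j)-\frac{\varepsilon\Delta_j}{2j^2}+\frac{\varepsilon\Delta_j}{j^2}>\Psi_j(v_j).$$

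The function $\Psi_J-f$ has Lipschitz constant at most $\varepsilon(1+\sum j^{-2})<3\varepsilon$. Therefore
$$f(y)-f(x)\ge-3\varepsilon\|y-x\|\quad\text{for }y\in\partial R_J\cap\Omega .$$
Also $\operatorname{diam}R_J\le r:=3\cdot2^{-J}$. Let $x+s\in\Omega$ and $\|s\|\le1$. If $x+s\in R_J$, then A1 and A3 give $\varphi(x,s)\ge-2L\|s\|\ge-2Lr^\alpha$. If not, then $x+ts\in\partial R_J$ for some $t\in(0,1)$, and
$$t\varphi(x,s)\ge\varphi(x,ts)\ge-3\varepsilon t-Ltr^\alpha .$$
This proves (6).

The sides of $R_{j-1}$ are at most $6\Delta_j$. Hence (a) makes at most $7n(1+6\Delta_j/\delta_j)^{n-1}$ probes, where
$$\Delta_j/\delta_j=(4L/\varepsilon)^{1/p}\,j^{2/p}\,2^{-j(1-1/p)}.$$
For $p>1$, summation over $j$ gives the last assertion. ∎

The main algorithm keeps an outer trust region $P$, a number $\beta$ and a *record point* $b$. Whenever an evaluation, in any step, finds a value strictly below $f(b)$, the point $b$ is replaced by the evaluated point.

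The *wall* $H$ of $P$ is the section that bisects its first longest side. The *cells of level $k$* are the closed $(n-1)$-dimensional dyadic cubes of side $2^{-k}$ in $H$. The cells of each level are ordered so that, if $Q$ precedes $Q'$, all children of $Q$ precede all children of $Q'$.

**Algorithm 1.**

Step 0. Set $P=[0,1]^n$, $b=x_0$ and $\beta=f(x_0)$. For $k=1,2,\dots$, put $\varepsilon_k=2L\,2^{-pk}$ and perform Steps 1–4.

Step 1. Probe for $f$ all cells of level $k$, and the $k^n$ boxes obtained by dividing each side of $P$ into $k$ equal parts. Then call a cell $Q$ of level $k$ *live* if it meets $\Omega$, satisfies
$$f(y_Q)-\varepsilon_k\le f(b),\tag{7}$$
and either this is the first iteration with the present wall or the parent of $Q$ was live at iteration $k-1$.

Step 2. If no cell is live, replace $P$ by the half, cut off by $H$, that contains $b$. Set $\beta=f(b)$ and $z=v=b$, and go to Step 4.

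Step 3. Let $Q_k$ be the first live cell, and set $z=y_{Q_k}$. For $l=1,\dots,k$, probe for $f$ the cells of level $k+l$ whose distance from $z$ is at most $4^{-l}$. Let $v$ minimize $f+\varepsilon_k\|\cdot-z\|$ among these probe points. If the minimum is at least $\beta$, reset $z=v=b$.

Step 4. Set $x_k=\mathrm{Refine}(P,z,v,\varepsilon_k,k^2)$.

At most $k-1$ bisections precede iteration $k$, so the cells of level $k$ do tile $H$.

**Lemma 3.** *Under (3), A1 and A2, Algorithm 1 is well defined. At all times,*
$$b\in P\cap\Omega,\qquad f(b)\le\beta,\qquad f>\beta\ \text{ on }\partial P\cap\Omega.\tag{8}$$
*The number $\beta$ never increases, and at the end of iteration $k$ we have $x_k\in P\cap\Omega$ and $f(x_k)\le\beta$.*

*Proof.* Initially (8) follows from (3). All evaluations are made in $P\cap\Omega$, so changes of $b$ preserve (8).

Suppose that no cell is live. Then each point of $H\cap\Omega$ belongs to a cell that has failed (7), at this iteration or an earlier one. Since $f(b)$ never increases, (4) gives $f>f(b)$ on $H\cap\Omega$. Thus $b\notin H$, and Step 2 preserves (8) without increasing $\beta$.

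On entry to Step 4 we always have $f(v)+\varepsilon_k\|v-z\|\le\beta$. By (8), $P$ traps $v$ as required, and (5) gives $f(x_k)\le\beta$. ∎

## 3. Convergence Analysis

Condition (3) is assumed throughout this section.

**Theorem 1.** *Under A1 and A2, the sequence $\{x_k\}$ of Algorithm 1 converges. Its limit $x^*$ is enclosed, hence Dini stationary, and $f(x^*)\le f(x_0)$.*

*If also $p>1$ and A3 holds, then for $0<\varepsilon\le L$ the algorithm needs at most*
$$C(L/\varepsilon)^{(n-1)/p}$$
*evaluations to reach an index from which on $\chi(x_k)\le\varepsilon$. Here $C$ depends only on $n$, $p$ and $\alpha$.*

*Proof.* Suppose first that $P$ is bisected infinitely often. A longest side is halved each time, so the boxes shrink to a point $x^*$. By Lemma 3, $x_k\to x^*$, and $f(x^*)\le\beta$ for every value taken by $\beta$. By (8), each of the boxes traps $x^*$ for $f$. Hence $x^*$ is enclosed.

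Suppose now that $P$, $H$ and $\beta$ are eventually constant, and consider only the iterations after that time. Put $f^*=\min_{P\cap\Omega}f$. By (4), the probes of the $k^n$ boxes in Step 1 give $f(b)\to f^*$.

The parent of $Q_{k+1}$ is live at iteration $k$, so it does not precede $Q_k$. Therefore, for each fixed large $l$, the ancestor of $Q_k$ at level $l$ can only move forward in a finite ordered set. It is thus eventually constant. It follows that $z_k:=y_{Q_k}$ is a Cauchy sequence. Its limit $z^*$ belongs to $H\cap\Omega$, and (7) gives
$$f(z^*)=f^*.\tag{9}$$

If $f^*=\beta$, then $f(b)=f^*$, the point $b$ never changes, and Step 3 always resets $z=v=b$. By (5), $x_k=b$.

If $f^*<\beta$, let $\mu_k\ge f^*$ be the minimum computed in Step 3. Fix $l\ge1$. For large $k$ we have $\|z_k-z^*\|\le4^{-l}$, so Step 3 probes a cell of level $k+l$ that contains $z^*$. By (4) and (9),
$$\frac{\mu_k-f^*}{\varepsilon_k}\le2^{-pl}+2^{-k}+\|z_k-z^*\|.$$
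Letting first $k$ and then $l$ tend to infinity, we obtain $\mu_k=f^*+o(\varepsilon_k)$. In particular, there is no reset for large $k$. Now (5) yields
$$f^*+\varepsilon_k\|x_k-z_k\|\le\mu_k=f^*+o(\varepsilon_k),$$
and hence $x_k\to z^*$.

In both subcases the limit minimizes $f$ on $P\cap\Omega$, and by (8) it is not on $\partial P$. So it is a local minimizer, and is enclosed. Lemmas 1 and 3 complete the proof of the first assertion.

It remains to count evaluations. Step 1 makes at most $2^{(n-1)k}+k^n$ probes. Step 3 makes at most
$$\sum_{l=1}^k\big(2\cdot2^{k-l}+2\big)^{n-1}\le4^{n-1}2^{(n-1)k}$$
probes. By Lemma 2, Step 4 takes $O(k^2+2^{(n-1)k})$ evaluations. The first $k$ iterations therefore take $O(2^{(n-1)k})$ evaluations. On the other hand, (6) gives
$$\chi(x_k)\le6L\,2^{-pk}+6L\,2^{-\alpha k^2}\le C'L\,2^{-pk},$$
with $C'$ depending only on $p$ and $\alpha$. The bound follows. ∎

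The values $f(x_k)$ need not decrease. A small change makes them do so.

**Algorithm 2.** This is Algorithm 1 with Steps 3 and 4 replaced by the following.

Step 3′. Let $Q_k$ be the first live cell. Let $z=v$ be whichever of $x_{k-1}$ and $y_{Q_k}$ has the smaller value of $f$.

Step 4′. Set $x_k=\mathrm{Refine}(P,z,v,k^2\varepsilon_k,k^2)$.

**Theorem 2.** *Under A1 and A2, the sequence of Algorithm 2 satisfies $f(x_k)\le f(x_{k-1})$ and converges to an enclosed point. If also $p>1$ and A3 holds, the second assertion of Theorem 1 holds with the bound*
$$C\big((L/\varepsilon)\log^2(2L/\varepsilon)\big)^{(n-1)/p}.$$

*Proof.* By induction, Step 4′ is entered with $z=v\in P\cap\Omega$ and $f(v)\le\min\{\beta,f(x_{k-1})\}$. So Lemma 3 remains valid, and (5) gives monotonicity. The case of infinitely many bisections is unchanged.

If $P$ is eventually constant, then $z_k=y_{Q_k}\to z^*$ and (9) hold as before. Step 1 probes a cell containing $z^*$, so $f(b)\le f^*+\varepsilon_k$ when (7) is tested. Thus $f(z_k)\le f^*+2\varepsilon_k$. By (5), $f(x_k)\to f^*$, and $x_k$ is within $2/k^2$ of the point chosen in Step 3′.

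If that point is $x_{k-1}$ for all large $k$, then $\{x_k\}$ is a Cauchy sequence. Otherwise, let $i=i(k)\le k$ be the last iteration at which $z_i$ was chosen. Then $i(k)\to\infty$ and $\|x_k-z_i\|\le\sum_{m\ge i}2/m^2$, so $x_k\to z^*$. In either case the limit minimizes $f$ on $P\cap\Omega$, and is a local minimizer by (8).

Finally, the first $k$ iterations still take $O(2^{(n-1)k})$ evaluations, and (6) gives $\chi(x_k)\le C'Lk^22^{-pk}$. ∎

We do not know whether monotone methods require a logarithmic factor.

## 4. A Lower Bound for Convergent Methods

In this section $p>1$, $q=\lceil p\rceil-1$, and $\Omega$ is any closed convex set containing $[0,1]^n$, for instance $R^n$. We write $B(x,r)$ for an open Euclidean ball, and
$$\|u\|_{(p)}=\max_{0\le m\le q}\sup|D^mu|+\sup_{x\ne y}\frac{|D^qu(x)-D^qu(y)|}{|x-y|^{p-q}} .$$

Let $e=(\frac12,\dots,\frac12)$ and $\mathcal B=B(e,\frac13)$. Fix $f_0(x)=\gamma(|x-e|)$, where $\gamma\in C^\infty$ vanishes on $[0,\frac14]$, $\gamma'>0$ on $(\frac14,\infty)$, and $\gamma'$ is constant on $[\frac12,\infty)$. Fix $x_0$ with $|x_0-e|=\frac25$, and define
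$$\mathcal F_p=\{f\in C^q(R^n):\ f=f_0\text{ outside }\mathcal B,\ \ \|f-f_0\|_{(p)}\le1\}.$$

These functions satisfy (3) and, as in Example 3, A1–A3 with a common constant $L$. Moreover,
$$\chi(x)\ge|\nabla f(x)|/6\quad\text{for all }x\in\Omega.\tag{10}$$
Indeed, from a point of $\mathcal B$ every step of length $\frac16$ is feasible. At any other point the gradient is radial, and a step of length $\frac13$ towards $e$ is feasible.

**Definition 3.** *A method produces evaluation points $y_1,y_2,\dots$ and iterates $\xi_0,\xi_1,\ldots\in\Omega$. The points $\xi_k$ and $y_{k+1}$ are determined by a random seed and the germs of $f$ at $y_1,\dots,y_k$, and for each $f$ they are measurable in the seed. We put*
$$N(\varepsilon)=\inf\{k:\chi(\xi_k)\le\varepsilon\}.$$

Thus $\xi_k$ is the iterate held after $k$ evaluations. A method may use derivatives of any order, evaluate far from its iterates, increase $f$, and return to old points. Only the iterates will be asked to converge. Algorithms 1 and 2, with Taylor models, are methods in this sense.

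**Theorem 3.** *Consider any method. Let $\varepsilon_i>0$, and let $T_i$ be positive integers, with*
$$T_i\,\varepsilon_i^{(n-1)/p}\to0.\tag{11}$$
*Then there is $f\in\mathcal F_p$ for which, with probability one, either $\{\xi_k\}$ has at least two accumulation points or $N(\varepsilon_i)>T_i$ for infinitely many $i$.*

The function is built in stages. Each stage starts with a long flat valley and tilts it slightly towards one end, so that small gradients can be found only there. A much thinner valley, which the method fails to notice, is left flat. The next stage tilts that valley towards the other end.

List the points $\xi_0,y_1,\xi_1,y_2,\dots$ as $w_1,w_2,\dots$. We use the following consequence of Definition 3.

**(R)** If two functions agree outside a closed set, and $w_1,\dots,w_m$ avoid that set in the run on one of them, then $w_1,\dots,w_{m+1}$ are the same in both runs with the same seed.

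First we prevent the method from finding the exact bottom of the tilted valley.

**Lemma 4.** *Let $g\in C^\infty(R^n)$, $a\in R^n$ and $r,\delta>0$, and let $T$ be a positive integer. There are $C^\infty$ diffeomorphisms $\Theta$ of $R^n$, equal to the identity outside a compact subset of $B(a,r)$ and arbitrarily close to it in $C^{q+1}$, with the following property. In the run on $g\circ\Theta$, with probability at least $1-\delta$, none of $w_1,\dots,w_T$ equals $\Theta^{-1}(a)$.*

*Proof.* Start with $\Theta_0$ equal to the identity. Suppose that, in the run on $g\circ\Theta_m$, the first $m$ points avoid $a_m=\Theta_m^{-1}(a)$ with probability at least $1-m\delta/T$. Then they avoid a sufficiently small closed ball $D\subset B(a,r)$ centered at $a_m$ with probability at least $1-(m+1)\delta/T$.

Choose a smooth function $\lambda$ supported in $D$ and equal to 1 near $a_m$. The distribution of $w_{m+1}$ in this run has at most countably many atoms. Choose a point $a_{m+1}$ near $a_m$ that is not an atom, and put
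$$\Theta_{m+1}(x)=\Theta_m\big(x+\lambda(x)(a_m-a_{m+1})\big).$$
If $a_{m+1}$ is close enough to $a_m$, this is a diffeomorphism, it is as close to $\Theta_m$ in $C^{q+1}$ as we wish, and $\Theta_{m+1}(a_{m+1})=a$.

On the event that the first $m$ points avoid $D$, (R) shows that the first $m+1$ points are unchanged. Almost surely on this event, none of them equals $a_{m+1}$. Take $\Theta=\Theta_T$. ∎

**Definition 4.** *Let $f\in C^\infty(R^n)$ agree with $f_0$ outside a compact subset of $\mathcal B$, and let $Z(f)=\{x:\nabla f(x)=0\}$. For distinct points $a,d$, the triple $(f,a,d)$ is admissible if*

*(i) the segment $[a,d]$ lies in $\operatorname{int}Z(f)$;*

*(ii) for $x\notin Z(f)$ in some neighborhood of $Z(f)$, the angle between $\nabla f(x)$ and $a-x$ is bounded away from zero.*

Note that $Z(f)$ is a compact subset of $\mathcal B$.

**Lemma 5.** *Assume (11). Let $(f,a,d)$ be admissible and let $\delta>0$. Let $O,U,U'$ be open sets with $Z(f)\subset O\subseteq\mathcal B$, $a\in U$ and $d\in U'$. For every sufficiently large $i$ there are an admissible triple $(\hat f,\hat a,\hat d)$ with $\hat a\in U'$, $\hat d\in U$, and an open set $\hat O$ with $Z(\hat f)\subset\hat O\subseteq O$, such that*

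*(a) $\hat f-f$ has compact support in $O$, and $\|\hat f-f\|_{(p)}\le\delta$;*

*(b) in the run on $\hat f$, with probability at least $1-\delta$, the points $w_1,\dots,w_{T_i}$ avoid the closure of $\hat O$, and those outside $U$ satisfy $|\nabla\hat f(w_m)|>\varepsilon_i$.*

*Proof.* Take $a$ as the origin, and write $Z=Z(f)$, $\rho=|x|$ and $\ell=|d|$. Choose $0<r<\ell/2$ so small that the closed balls of radius $r$ about $0$ and $d$ lie in $U$ and $U'$, respectively, and the closed $3r$-neighborhood of $[0,d]$ lies in $\operatorname{int}Z$. The positive constants $c_1,c_2,c_3$ below do not depend on $i$.

*Step 1: tilting the valley.* Choose an open set $O_1\supset Z$, with compact closure in $O$, on which the angle in Definition 4(ii) is at least some $\mu\in(0,\pi/2]$. Let $\zeta$ be smooth, compactly supported in $O$, and equal to 1 on $O_1$. Put
$$\psi(\rho)=\exp(-1/\rho),\quad\psi(0)=0,\qquad g=f+\sigma\zeta\,\psi(\rho),\quad\sigma>0 .$$
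On $Z$ we have $|\nabla g|=\sigma\psi'(\rho)$. On $O_1\setminus Z$ the angle condition gives $|\nabla g|\ge\sigma\psi'(\rho)\sin\mu$. Outside $O_1$, $|\nabla f|$ is bounded away from zero. Hence, for all small $\sigma$,
$$|\nabla g(x)|\ge c_1\sigma\quad\text{whenever }|x|\ge r.\tag{12}$$

*Step 2: the thin valleys.* Let $\omega$ be a unit vector with $|\ell\omega-d|\le r$, and let $\vartheta$ denote the angle between $x$ and $\omega$. For $0<\theta\le\pi/4$, consider the closed sectors
$$S_\omega=\{\rho\le\ell+r/2,\ \vartheta\le\theta\},\qquad V_\omega=\{\rho\le\ell+r,\ \vartheta\le2\theta\},$$
both of which include the origin. For small $\theta$, every $V_\omega$ lies in $\operatorname{int}Z$. We can also choose
$$M\ge c_2\theta^{-(n-1)}$$
such vectors $\omega$ with pairwise angles greater than $4\theta$. Their sectors $V_\omega$ meet only at the origin. From now on, $\omega$ is one of these vectors.

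Fix a smooth nonincreasing $\kappa:R\to[0,1]$ that equals 1 exactly on $(-\infty,1]$ and vanishes on $[2,\infty)$. Define
$$\eta_\omega=\kappa(\vartheta/\theta)\,\kappa\big(2(\rho-\ell)/r\big),\qquad g_\omega=g-\sigma\psi(\rho)\eta_\omega ,$$
where the last product is zero at the origin. For $x\ne0$, $\eta_\omega$ is smooth, equals 1 exactly on $S_\omega$, and vanishes outside $V_\omega$. Its derivatives of order $m$ are $O((\theta\rho)^{-m})$.

All derivatives of $\psi$ vanish to infinite order at 0. So $\psi\eta_\omega\in C^\infty(R^n)$, and its derivatives of order $m$ are $O(\theta^{-m})$. For $t\ge0$ we have $\min\{\theta^{-q},\theta^{-q-1}t\}\le\theta^{-p}t^{p-q}$, and therefore
$$\|\psi\eta_\omega\|_{(p)}\le c_3\theta^{-p}.$$

Now set
$$\sigma=2\varepsilon_i/c_1,\qquad\theta=(4c_3\sigma/\delta)^{1/p}.$$
By (11), for large $i$ these numbers are as small as required above, and
$$\|g-f\|_{(p)}\le\delta/4,\qquad\|g_\omega-f\|_{(p)}\le\delta/2,\qquad T_i/M\le\delta/4.\tag{13}$$
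Fix such an $i$.

*Step 3: admissibility.* We claim that $(g_\omega,\ell\omega,r\omega/2)$ is admissible, with $Z(g_\omega)=S_\omega$.

Outside $\operatorname{int}Z$ we have $\nabla g_\omega=\nabla g\ne0$, by (12). In $\operatorname{int}Z$ we have $\nabla g_\omega=\sigma\nabla F$, where $F=\psi(\rho)(1-\eta_\omega)\ge0$. On $S_\omega$ the function $F$ vanishes, and hence so does its gradient. Outside $S_\omega$,
$$\nabla F=A_1e_\rho+A_2e_\vartheta,\qquad A_1>0,\quad A_2\ge0.\tag{14}$$
Here $e_\rho$ and $e_\vartheta$ are the unit vectors of increasing $\rho$ and $\vartheta$, and the second term is absent unless $\theta<\vartheta<2\theta$. So $Z(g_\omega)=S_\omega$, and Definition 4(i) holds.

Suppose that Definition 4(ii) fails. Then there are points $x_m\notin S_\omega$ converging to some $\bar x\in\partial S_\omega$ such that
$$\frac{\nabla F(x_m)}{|\nabla F(x_m)|}\to u=\frac{\ell\omega-\bar x}{|\ell\omega-\bar x|}.$$
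Let $x^\perp$ be the component of $x$ orthogonal to $\omega$. Since $2\theta\le\pi/2$, (14) gives $\nabla F(x)^Tx^\perp\ge0$. In the limit,
$$0\le(\ell\omega-\bar x)^T\bar x^\perp=-|\bar x^\perp|^2 .$$
Thus $\bar x=(\ell+r/2)\omega$ or $\bar x=0$.

In the first case $u=-\omega$. But $A_2=0$ near $\bar x$, so the gradient directions tend to $\omega$. In the second case $u=\omega$. But points near 0 and outside $S_\omega$ have $\vartheta>\theta$, and by (14) their gradients make an angle of at least $\theta$ with $\omega$. Both cases are impossible, and the claim follows.

Let $\Theta$ be a diffeomorphism equal to the identity outside a compact subset of $B(0,r)$. Then
$$Z(g_\omega\circ\Theta)=\Theta^{-1}(S_\omega),\qquad\nabla(g_\omega\circ\Theta)(x)=D\Theta(x)^T\nabla g_\omega(\Theta(x)).$$
Let $\Theta$ tend to the identity in $C^{q+1}$. Eventually it maps the segment $[\ell\omega,r\omega/2]$ into $\operatorname{int}S_\omega$. The angle through which $D\Theta(x)^T$ turns any vector tends to zero uniformly, and so does the angle between $\ell\omega-x$ and $\ell\omega-\Theta(x)$. Also $\|g_\omega\circ\Theta-g_\omega\|_{(p)}\to0$.

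Hence, for $\Theta$ close enough to the identity and for all $M$ vectors $\omega$, the triple $(g_\omega\circ\Theta,\ell\omega,r\omega/2)$ is admissible and $g_\omega\circ\Theta$ satisfies (a).

*Step 4: choosing a valley that is not noticed.* Choose such a $\Theta$ by Lemma 4, applied to $g$ with $T_i$ and $\delta/4$. Consider the first $T_i$ points of the run on $g\circ\Theta$. The $M$ sets $\Theta^{-1}(V_\omega\setminus\{0\})$ are disjoint, and these points meet at most $T_i$ of them. By (13), one of the sets is met with probability at most $\delta/4$.

For that $\omega$, the compact set $W=\Theta^{-1}(V_\omega)\subset O$ is avoided with probability at least $1-\delta/2$. Therefore $W$ has an open neighborhood $\hat O\subseteq O$ whose closure is avoided with probability at least $1-\delta$.

Put $\hat f=g_\omega\circ\Theta$, $\hat a=\ell\omega$ and $\hat d=r\omega/2$. Then $Z(\hat f)\subset W$, and $\hat f=g\circ\Theta$ outside $W$. On the event just described, (R) shows that the run on $\hat f$ has the same first $T_i$ points. At those outside $U$, (12) gives $|\nabla\hat f|=|\nabla g|\ge2\varepsilon_i$. This proves (b). ∎

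*Proof of Theorem 3.* Increasing $T_i$ strengthens the conclusion, so we may assume that $T_i\to\infty$ while (11) still holds. We apply Lemma 5 with the sequences $6\varepsilon_i$ and $2T_i+1$, which also satisfy (11).

Let $U_0,U_1\subset B(e,\frac14)$ be open balls with disjoint closures, and put $U_{j+2}=U_j$. Choose $a_0\in U_0$ and $d_0\in U_1$. The triple $(f_0,a_0,d_0)$ is admissible, because $\nabla f_0(x)^T(x-a_0)>0$ outside $Z(f_0)$. Put $O_0=\mathcal B$.

For $j=0,1,\dots$, apply Lemma 5 to $(f_j,a_j,d_j)$, with
$$O=O_j,\qquad U=U_j,\qquad U'=U_{j+1},\qquad\delta=2^{-j-1},$$
and with an index $i_j$ larger than all those used before. This gives $(f_{j+1},a_{j+1},d_{j+1})$ and $O_{j+1}$. By Lemma 5(a), the functions $f_j$ converge to some $f\in\mathcal F_p$, and $f=f_{j+1}$ outside $O_{j+1}$.

Consider the run on $f$. By Lemma 5(b), (R) and (10), with probability at least $1-2^{-j-1}$ the following holds for all $k$:
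$$k\le T_{i_j}\ \text{ and }\ \chi(\xi_k)\le\varepsilon_{i_j}\quad\Longrightarrow\quad\xi_k\in U_j.\tag{15}$$
By the Borel–Cantelli lemma, almost surely (15) holds for all large $j$.

Take such a run, and suppose that $N(\varepsilon_i)\le T_i$ for all large $i$. Then $k_j=N(\varepsilon_{i_j})$ satisfies $\xi_{k_j}\in U_j$ for all large $j$. If some index $k$ occurred infinitely often among the $k_j$, we would have $\chi(\xi_k)=0$, and (15) would put $\xi_k$ in both $U_0$ and $U_1$. Hence $k_j\to\infty$. The iterates therefore have an accumulation point in the closure of $U_0$ and another in the closure of $U_1$. ∎

**Corollary 1.** *For a given method, let $\bar N(\varepsilon)$ be the supremum over $f\in\mathcal F_p$ of the expected value of $N(\varepsilon)$. If*
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{(n-1)/p}\,\bar N(\varepsilon)=0,$$
*then for some $f\in\mathcal F_p$ the iterates almost surely fail to converge. Consequently, $\varepsilon^{-(n-1)/p}$ is the optimal order of $\bar N$ among methods whose iterates converge on all of $\mathcal F_p$, and Algorithm 1 attains it.*

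*Proof.* Choose $\varepsilon_i$ with $\varepsilon_i^{(n-1)/p}(\bar N(\varepsilon_i)+1)\le4^{-i}$, and put $T_i=\lceil2^i(\bar N(\varepsilon_i)+1)\rceil$. Then (11) holds. For every $f\in\mathcal F_p$, Markov's inequality shows that $N(\varepsilon_i)>T_i$ has probability at most $2^{-i}$. Almost surely this happens only finitely often, so Theorem 3 gives the first assertion. The second follows from Theorem 1. ∎

**Corollary 2.** *Let $n\ge6$. Every method with $\bar N(\varepsilon)=O(\varepsilon^{-2})$ on $\mathcal F_2$ almost surely has nonconvergent iterates on some function in $\mathcal F_2$. The same holds for the bound $O(\varepsilon^{-3/2})$ and the class $\mathcal F_3$.*

*Proof.* For $n\ge6$ we have $(n-1)/2>2$ and $(n-1)/3>3/2$. Apply Corollary 1. ∎
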